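# A Newton-type method with exact searches for hyperbolic quadratic matrix equations: global convergence at a uniform doubly exponential rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the matrix equation $AX^2+BX+C=0$ with hyperbolic $n\times n$ coefficients, a class that contains all overdamped systems. We give a Newton-type algorithm with closed-form exact searches. In exact arithmetic it converges to the primary solvent from every $X_0$ with $AX_0+X_0^*A+B>0$. It reduces a trace error by a factor $\varepsilon$ in $O(\min\{\log(1/\varepsilon),\,n\log\log(1/\varepsilon)\})$ iterations, with a constant independent of $A$, $B$, $C$ and $X_0$. Critically damped equations are covered by a small perturbation. We also prove that, for each $n\ge4$, the usual Newton's method with exact line searches converges to a non-solvent on an open set of real overdamped equations, from every sufficiently large positive multiple of the identity.

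*MSC:* 65F30; 65H10; 15A24

*Keywords:* Quadratic matrix equation; Solvent; Newton's method; Exact line search; Overdamped system; Global convergence

## 1. Introduction

This paper is concerned with the quadratic matrix equation

$$F(X)=AX^2+BX+C=0,\qquad A,B,C\in\mathbb C^{n\times n}. \tag{1.1}$$

Its solutions are called solvents. They factorize $Q(\lambda)=\lambda^2A+\lambda B+C$ and are used in the analysis of damped vibrations [14].

Eq. (1.1) is *hyperbolic* if $A,B,C$ are Hermitian, $A>0$, and $Q(\mu)<0$ for some real $\mu$. It is *overdamped* if also $B>0$ and $C\ge0$. In the hyperbolic case the eigenvalues of $Q$ satisfy

$$\lambda_1\ge\dots\ge\lambda_n>\mu>\lambda_{n+1}\ge\dots\ge\lambda_{2n},$$

and the solvent $S$ with eigenvalues $\lambda_1,\dots,\lambda_n$ is the *primary solvent*. If only $Q(\mu)\le0$ is required, we call the equation *weakly hyperbolic*. This includes the critically damped case $\lambda_n=\lambda_{n+1}$.

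Newton's method for (1.1) goes back to Davis [2], and Higham and Kim [8] added exact line searches on $\|F(X)\|_F$. They left three problems open: to guarantee convergence from particular starting matrices, to determine which solvent is reached, and to speed up convergence when the Fréchet derivative is singular at the solvent. Long, Hu and Zhang [11] regard the line search method as globally convergent. They switch from it to Newton or Šamanskii steps once the residual is below a threshold, and test both hybrids on a mass–spring system with $X_0=10^5I$.

For overdamped equations the established iteration is cyclic reduction, analyzed by Guo and Lancaster [7] and by Guo, Higham and Tisseur [5]. It converges quadratically, but for weakly overdamped equations the rate proved in [5] is only linear, generically with constant at worst $1/2$. Optimized iterations for the sign function need a doubly logarithmic number of steps [12], but they must be given a point that separates the spectrum. Finding such a point is one of the tasks for which [5] uses cyclic reduction.

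Consider the scalar equation $x^2+2x+1-\delta^2=0$ with small $\delta>0$. With $y=x+1$, Newton's method reads $y_{k+1}=(y_k+\delta^2/y_k)/2\ge y_k/2$. From $x_0=0$ it needs about $\log_2(1/\delta)$ steps before quadratic convergence sets in. An exact line search removes this delay for one scalar equation. We ask whether exact searches can do so for matrices that do not commute.

We prove two main results.

First, we modify the Newton equation by terms of the size of the residual, search on a trace instead of the residual norm, and give each singular component of the correction its own step length. For every hyperbolic equation and every $X_0$ with $AX_0+X_0^*A+B>0$, the resulting algorithm converges to $S$. It reduces the trace error by a factor $\varepsilon$ as soon as the number of iterations reaches

$$\min\Big\{\tfrac12\log_2(1/\varepsilon),\ \ 4n+12n\log_2\log_2(2/\varepsilon)\Big\} \tag{1.2}$$

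(Theorem 3.1). The algorithm does not use $\mu$, and (1.2) contains no gap or condition number. Through a perturbation, the doubly logarithmic count therefore extends to critically damped equations (Corollary 3.1). For the hyperbolic class and this variant of Newton's method, this answers all three problems of [8].

Second, some change of method is necessary. For $n\ge4$, the method of [8] and both hybrids of [11] fail on an open set of real overdamped equations, from $X_0=\rho I$ for all large $\rho>0$ (Theorem 4.1).

Several ingredients come from earlier work. The trace principle is due to Kovač-Striko and Veselić [10]. Veselić [15] reduces this trace by hyperbolic rotations, and Tiep and Son [13] minimize it by Riemannian gradient descent. Our full step is an indefinite analogue of Newton's method on the Grassmann manifold, whose local cubic convergence is well known [1,4]. Global linear rates for regularized Newton methods on sums of exponentials appear in [3]. Following an ordinary step by a lengthened one is a known local device at singular solutions [6,9]. The central new estimate is Lemma 3.2, which yields the second bound in (1.2).

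Section 2 contains notation and lemmas. The algorithm is stated and analyzed in Section 3. Section 4 gives examples, including the failure of the usual method, and Section 5 concludes.

## 2. Notation and lemmas

We write $\langle Z_1,Z_2\rangle=\operatorname{Re}\operatorname{tr}(Z_1^*Z_2)$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. The Fréchet derivative of $F$ is

$$F'(X)[E]=AEX+(AX+B)E.$$

If $A$ is nonsingular, the eigenvalues of $A^{-1}F'(X)$ are the sums of an eigenvalue of $X$ and an eigenvalue of $X+A^{-1}B$.

**Algorithm 2.1** (*Newton's method with exact line searches* [8]).

- step 0: Choose $X_0$ and put $k=0$.
- step 1: Solve $F'(X_k)[E_k]=-F(X_k)$.
- step 2: Let $t_k$ minimize $\|F(X_k+tE_k)\|_F$ over $t\in[0,2]$.
- step 3: Put $X_{k+1}=X_k+t_kE_k$, increase $k$ by one, and return to step 1.

The first lemma shows how this algorithm can be trapped. It is used only in Section 4.

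**Lemma 2.1.** *Let all matrices be real. Suppose that the kernel of $F'(X_*)$ is spanned by $K\neq0$, and that its range is the kernel of a linear functional $f$. Put $F_*=F(X_*)$ and assume*

$$f(F_*)\ne0,\qquad \langle F_*,AK^2\rangle>0,\qquad \kappa=\frac{\|F_*\|_F^2\,f(AK^2)}{\langle F_*,AK^2\rangle\,f(F_*)}\in(0,1).$$

*Then, for all real coefficients near $(A,B,C)$ and every real starting matrix near $X_*$ at which the derivative is nonsingular, Algorithm 2.1 is well defined and converges. All its residual norms are at least $\|F_*\|_F/2$.*

**Proof.** Put $d(X)=\det F'(X)$, $\Phi(X)=-\operatorname{adj}(F'(X))[F(X)]$ and $\Psi=A\Phi^2$. The Newton correction is $E=\Phi/d$. Scale $f$ so that $\operatorname{adj}F'(X_*)=f(\cdot)K$. Then $\Phi(X_*)=-f(F_*)K$, so $\langle F,\Psi\rangle>0$ near $X_*$.

Write $t=d^2\tau$ and $\tau_0=\|F\|_F^2/(2\langle F,\Psi\rangle)$. From $F(X+tE)=(1-t)F+t^2AE^2$ we get

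$$\|F(X+tE)\|_F^2=\|F\|_F^2+2d^2\langle F,\Psi\rangle\big((\tau-\tau_0)^2-\tau_0^2\big)+d^4\|\tau^2\Psi-\tau F\|_F^2 .$$

The value $\tau_0$ is admissible for small $d$. Comparison with it shows that every minimizer satisfies $\tau=\tau_0+O(|d|)$. The next iterate is $X_+=X+d\tau\Phi$, and so

$$d(X_+)=d(X)\big(1+\tau_0\,d'(X)[\Phi]+O(|d(X)|)\big).$$

At $X_*$, Jacobi's formula gives $d'[\Phi]=f(A(\Phi K+K\Phi))=-2f(F_*)f(AK^2)$, that is, $\tau_0d'[\Phi]=-\kappa$.

These estimates are uniform for nearby coefficients. Hence there are $q<1$, $c>0$ and a ball about $X_*$ on which, whenever $d(X)\ne0$,

$$0<d(X_+)/d(X)\le q,\qquad \|X_+-X\|_F\le c|d(X)|,\qquad \|F(X)\|_F\ge\|F_*\|_F/2 .$$

While the iterates from $X$ remain in the ball, the total length of their steps is at most $c|d(X)|/(1-q)$. If $X$ and the coefficients are close enough to the given ones, the iterates therefore never leave the ball, and they converge. ∎

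For the rest of this section (1.1) is hyperbolic. Fix $\mu$ with $Q(\mu)<0$ and put

$$\delta_j=|\lambda_j-\mu|,\qquad \gamma=\lambda_n-\lambda_{n+1},\qquad \Gamma=\lambda_1-\lambda_{2n}.$$

**Definition 2.1.** Let $H(X)=AX+X^*A+B$ and $\Omega=\{X:H(X)>0\}$. For $X\in\Omega$, take the Cholesky factorization $H(X)=R^*R$, put $X'=X-A^{-1}H(X)$, and define

$$M=R^{-*}(X^*AX-C)R^{-1},\quad N=R^{-*}(X'^*AX'-C)R^{-1},\quad G=R^{-*}F(X)R^{-1}. \tag{2.1}$$

The *merit function* and the *trace error* are

$$\varphi(X)=\operatorname{tr}M,\qquad g(X)=\varphi(X)-(\lambda_1+\dots+\lambda_n).$$

For $\|Z\|_2<1$, put

$$X[Z]=X-A^{-1}R^*Z(I+Z)^{-1}R. \tag{2.2}$$

The set $\Omega$ is convex and contains $\rho I$ for all large $\rho$. In the overdamped case it contains $\rho I$ for all $\rho\ge0$. We write $\hat M=M-\mu I$ and $\hat N=N+\mu I$.

**Lemma 2.2.** *The primary solvent $S$ lies in $\Omega$, and $g(S)=0$. For every $X\in\Omega$:*

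(i) *$\Delta=\begin{pmatrix}\hat M&-G^*\\-G&\hat N\end{pmatrix}>0$ and $M+N+G+G^*=RA^{-1}R^*$.*

(ii) *The eigenvalues $d_1,\dots,d_n$ of $\hat M$ and $d_{n+1},\dots,d_{2n}$ of $\hat N$ can be numbered so that*

$$d_j\ge\delta_j,\qquad \sum_{j\le n}(d_j-\delta_j)=\sum_{j>n}(d_j-\delta_j)=g(X).$$

(iii) *The map $Z\mapsto X[Z]$ is a bijection from $\{Z:\|Z\|_2<1\}$ onto $\Omega$, and*

$$\varphi(X[Z])=\operatorname{tr}\big[(I-Z^*Z)^{-1}(M-G^*Z-Z^*G+Z^*NZ)\big]. \tag{2.3}$$

*Up to unitary factors on the left and right, $G(X[Z])$ equals*

$$(I-ZZ^*)^{-1/2}(G-NZ-ZM+ZG^*Z)(I-Z^*Z)^{-1/2}. \tag{2.4}$$

**Proof.** We use the standard Hermitian linearization. Put

$$\mathcal J=\begin{pmatrix}B&A\\A&0\end{pmatrix},\qquad \mathcal K=\begin{pmatrix}-C&0\\0&A\end{pmatrix},\qquad V(X)=\begin{pmatrix}I\\X\end{pmatrix}.$$

The Schur complement of $A$ in $\mathcal K-\lambda\mathcal J$ is $-Q(\lambda)$. Hence this pencil has the eigenvalues $\lambda_j$, and $\mathcal K-\mu\mathcal J>0$.

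We have $V(X)^*\mathcal JV(X)=H(X)$, and the form $\mathcal J$ vanishes on $\{0\}\times\mathbb C^n$. So $X\mapsto\operatorname{range}V(X)$ is a bijection from $\Omega$ onto the $n$-dimensional subspaces on which $\mathcal J$ is positive definite. The eigenvectors for $\lambda_1,\dots,\lambda_n$ span such a subspace, say $\operatorname{range}V(S)$. The two block rows of its invariance relation $\mathcal KV(S)=\mathcal JV(S)S_1$ give $S_1=S$ and $F(S)=0$. Thus $S$ is the primary solvent and $\varphi(S)=\operatorname{tr}S$.

For $X\in\Omega$ let $T=(V(X)R^{-1},\,V(X')R^{-1})$. Since $X'^*A=-(AX+B)$,

$$T^*\mathcal JT=J=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad T^*\mathcal KT=\begin{pmatrix}M&-G^*\\-G&N\end{pmatrix}.$$

Thus $\Delta=T^*(\mathcal K-\mu\mathcal J)T>0$. Evaluating $\mathcal K$ on $T\binom{I}{-I}=\binom{0}{A^{-1}R^*}$ completes (i).

The pencil $J-\theta\Delta$ has the eigenvalues $1/(\lambda_j-\mu)$. Its restrictions to the first and last $n$ coordinates are $I-\theta\hat M$ and $-I-\theta\hat N$. Cauchy's interlacing theorem gives $d_j\ge\delta_j$. The first sum in (ii) equals $g(X)$ by definition. So does the second, because $\operatorname{tr}M-\operatorname{tr}N=\operatorname{tr}(JT^*\mathcal KT)=\sum_{j=1}^{2n}\lambda_j$.

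The $n$-dimensional $J$-positive subspaces are the ranges of $\binom IZ$ with $\|Z\|_2<1$, and $T\binom IZ=V(X[Z])R^{-1}(I+Z)$. This proves the bijection. The matrices

$$T\binom IZ(I-Z^*Z)^{-1/2},\qquad T\binom{Z^*}I(I-ZZ^*)^{-1/2}$$

are bases of $\operatorname{range}V(X[Z])$ and of its $\mathcal J$-orthogonal complement, orthonormal for $\mathcal J$ and $-\mathcal J$ respectively. They therefore differ by unitary factors from the block columns of the matrix $T$ formed at $X[Z]$. Evaluating $\mathcal K$ on them gives (2.3) and (2.4). ∎

By (ii), the operator $\mathcal L(Z)=NZ+ZM=\hat NZ+Z\hat M$ is self-adjoint, with spectrum in $[\gamma,\Gamma+2g(X)]$. Define the *correction* $E$ and the number $\nu(X)$ by

$$NE+EM=G,\qquad \nu(X)=\langle G,E\rangle. \tag{2.5}$$

**Remark 2.1.** By (2.4), $X[Z]$ is a solvent exactly when $G-NZ-ZM+ZG^*Z=0$. Eq. (2.5) is the Newton equation for this problem at $Z=0$. In terms of $\tilde E=-A^{-1}R^*ER$ it reads

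$$A\tilde E\,(X-H^{-1}F)+(AX+B-FH^{-1}A)\,\tilde E=-F.$$

This differs from step 1 of Algorithm 2.1 by two terms that contain the residual.

The next lemma shows that $\varphi$ separates along singular vectors, so that $n$ exact searches can be made at once.

**Lemma 2.3.** *Let $X\in\Omega$, and let $E=U\operatorname{diag}(s_i)W^*$ be a singular value decomposition of the correction. Put $\alpha_i=w_i^*Mw_i+u_i^*Nu_i$, where $u_i,w_i$ are the columns of $U,W$. Then:*

(i) *$s_i<1/2$ and $\nu(X)=\sum_i\alpha_is_i^2$.*

(ii) *With $c_i=\sqrt{1-4s_i^2}$, the minimum of $\varphi(X[U\operatorname{diag}(z_i)W^*])$ over $z\in(-1,1)^n$ is attained at $z_i=2s_i/(1+c_i)$. It equals*

$$\varphi(X)-\sum_i\frac{2\alpha_is_i^2}{1+c_i}.$$

(iii) *$g(X[E])\le g(X)-\nu(X)$ and $\nu(X)\le g(X)\le2\nu(X)$.*

**Proof.** First let $U,W$ be arbitrary unitary matrices. Define $\alpha_i$ as above and $\beta_i=\operatorname{Re}u_i^*Gw_i$. Evaluating $\Delta$ on $\binom{w_i}{\pm u_i}$ gives $\alpha_i>2|\beta_i|$. For $Z=U\operatorname{diag}(z_i)W^*$, formula (2.3) becomes

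$$\varphi(X)-\varphi(X[Z])=\sum_i\frac{2\beta_iz_i-\alpha_iz_i^2}{1-z_i^2}. \tag{2.6}$$

The $i$th term tends to $-\infty$ at $z_i=\pm1$. Its derivative vanishes when $\beta_i(1+z_i^2)=\alpha_iz_i$. Its maximizer and its maximum are therefore

$$z_i=\frac{2\beta_i}{\alpha_i+\sqrt{\alpha_i^2-4\beta_i^2}},\qquad \beta_iz_i\le\frac{2\beta_i^2}{\alpha_i}. \tag{2.7}$$

For the singular vectors of $E$, Eq. (2.5) gives $\beta_i=\alpha_is_i$. This proves (i) and (ii). Taking $z_i=s_i$ in (2.6) gives a decrease of $\sum_i\alpha_is_i^2/(1-s_i^2)\ge\nu(X)$. Since $g\ge0$ on $\Omega$, it follows that $\nu(X)\le g(X)$.

Finally, write $S=X[Z]$ and let $U,W$ consist of singular vectors of this $Z$. By (2.6) and (2.7), $g(X)\le2b$, where $b=\sum_i\beta_i^2/\alpha_i$. The matrix $Z_1=U\operatorname{diag}(\beta_i/\alpha_i)W^*$ satisfies $\langle G,Z_1\rangle=\langle\mathcal LZ_1,Z_1\rangle=b$. Hence

$$0\le\langle\mathcal L(Z_1-E),Z_1-E\rangle=\nu(X)-b,$$

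and $g(X)\le2\nu(X)$. ∎

The trace error controls both the residual and the distance to $S$.

**Lemma 2.4.** *Let $X\in\Omega$ and $g=g(X)$. Then*

$$\|A^{-1/2}F(X)A^{-1/2}\|_F\le2(\Gamma+2g)^{3/2}g^{1/2}, \tag{2.8}$$

$$\|A^{1/2}(X-S)A^{-1/2}\|_F\le2\Gamma(g/\gamma)^{1/2}\qquad\text{if }g\le\gamma/4. \tag{2.9}$$

*Moreover, $S$ is the only solvent in $\Omega$.*

**Proof.** Since $\Delta>0$, we have $G+G^*<M+N$. Lemma 2.2 then gives

$$\|RA^{-1/2}\|_2^2\le2\|\hat M+\hat N\|_2\le2(\Gamma+2g).$$

Also $\|G\|_F^2=\|\mathcal LE\|_F^2\le(\Gamma+2g)\nu(X)\le(\Gamma+2g)g$. As $F(X)=R^*GR$, this proves (2.8).

Now form the matrices (2.1) at $S$. There $G=0$ and $\|RA^{-1/2}\|_2^2=\|M+N\|_2\le\Gamma$. Write $X=S[Z]$. In (2.6) we have $\beta_i=0$ and $\alpha_i\ge\gamma$, so $g\ge\gamma\|Z\|_F^2$. If $g\le\gamma/4$, then $\|(I+Z)^{-1}\|_2\le2$, and (2.2) gives (2.9).

A solvent in $\Omega$ has $\nu=0$, hence $g=0$, and so it equals $S$. ∎

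## 3. The new algorithm

We call $X\mapsto X[E]$ a *full step*. A *search step* moves to the minimizer in Lemma 2.3(ii), namely

$$X\mapsto X\big[\,2E\,(I+(I-4E^*E)^{1/2})^{-1}\big]. \tag{3.1}$$

It multiplies the $i$th singular component of $E$ by the step length $2/(1+c_i)\in[1,2)$. The algorithm alternates the two steps.

**Algorithm 3.1** (*Newton's method with alternating exact searches*).

- step 0: Choose $X_0\in\Omega$ and a tolerance, and put $k=0$.
- step 1: Solve (2.5) at $X_k$. If $\nu(X_k)$ is below the tolerance, stop.
- step 2: Take the full step $Y_k=X_k[E]$.
- step 3: Solve (2.5) at $Y_k$.
- step 4: Obtain $X_{k+1}$ from $Y_k$ by the search step (3.1), increase $k$ by one, and return to step 1.

By Lemma 2.3(iii), the quantity tested in step 1 gives the trace error to within a factor of two. In the analysis we let the iteration run without stopping.

The full step makes $\|G\|_F$ of order $g$, whereas in general it is only of order $g^{1/2}$.

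**Lemma 3.1.** *Let (1.1) be hyperbolic, let $X\in\Omega$, and let $Y=X[E]$. Then*

$$g(Y)\le\tfrac12g(X),\qquad g(Y)\le4g(X)^3/\gamma^2,\qquad \|G(Y)\|_F\le\tfrac23g(X).$$

*The first two inequalities also hold when $Y$ is obtained from $X$ by a search step.*

**Proof.** The first inequality follows from Lemma 2.3(iii). For $Z=E$, the middle factor of (2.4) is

$$EG^*E=E(E^*\hat NE)+(E\hat ME^*)E .$$

The two matrices in parentheses are positive semidefinite, and their traces add up to $\nu=\nu(X)$. Since $\|E\|_2<1/2$,

$$\|G(Y)\|_F\le\tfrac43\|E\|_2\,\nu\le\tfrac23g(X).$$

Using $\|E\|_2^2\le\nu/\gamma$ instead, we obtain

$$g(Y)\le2\nu(Y)\le2\|G(Y)\|_F^2/\gamma\le\tfrac{32}9\nu^3/\gamma^2\le 4g(X)^3/\gamma^2.$$

The search step minimizes $\varphi$ over a set containing $X[E]$, which proves the last assertion. ∎

For $0<\Lambda\le\infty$ put

$$\ell(\Lambda)=\sum_{j:\ \delta_j<\Lambda}\delta_j .$$

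The following estimate for the search step does not involve the gap $\gamma$.

**Lemma 3.2.** *Let (1.1) be hyperbolic, and let $X_+$ be obtained from $Y\in\Omega$ by a search step. Then, for every $0<\Lambda\le\infty$,*

$$g(X_+)^2\le g(Y)\Big(\ell(\Lambda)+\frac{8\|G(Y)\|_F^2}{\Lambda}\Big).$$

**Proof.** All quantities without an argument are formed at $Y$. Lemma 2.3 gives $g\le2\sum_i\alpha_is_i^2$, and therefore

$$g(X_+)=g-\sum_i\frac{2\alpha_is_i^2}{1+c_i}\le2\sum_i\alpha_is_i^2c_i .$$

Put $D=\operatorname{diag}(\hat M,\hat N)$ and $\Pi=4\operatorname{diag}(E^*E,EE^*)$, so that $0\le\Pi<I$. By the Cauchy–Schwarz inequality,

$$g(X_+)^2\le\nu\sum_i4\alpha_is_i^2c_i^2=\nu\operatorname{tr}\big(D(\Pi-\Pi^2)\big). \tag{3.2}$$

Let $e_j$ be orthonormal eigenvectors of $D$ for the eigenvalues $d_j$ of Lemma 2.2(ii). Put $p_j=e_j^*\Pi e_j\in[0,1)$. Since $e_j^*\Pi^2e_j\ge p_j^2$, the trace in (3.2) is at most $\sum_jd_jp_j(1-p_j)$. Moreover,

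$$\sum_jd_jp_j=4\nu\ge2g,\qquad \sum_jd_j^2p_j=4\big(\|E\hat M\|_F^2+\|\hat NE\|_F^2\big)\le4\|G\|_F^2. \tag{3.3}$$

The last inequality holds because $\langle\hat NE,E\hat M\rangle=\operatorname{tr}(E^*\hat NE\hat M)\ge0$.

Let $h=\sum_{\delta_j\ge\Lambda}d_jp_j$. As $d_j\ge\delta_j$, the second relation in (3.3) gives $h\le4\|G\|_F^2/\Lambda$. Lemma 2.2(ii) gives $\sum_{\delta_j<\Lambda}d_j\le\ell(\Lambda)+2g$. By the first relation in (3.3),

$$\sum_{\delta_j<\Lambda}d_j(1-p_j)\le\ell(\Lambda)+2g-(4\nu-h)\le\ell(\Lambda)+h .$$

Hence $\sum_jd_jp_j(1-p_j)\le\ell(\Lambda)+2h$. Insert this and $\nu\le g$ into (3.2). ∎

Let $\ell_j$ denote the sum of the $j$ smallest of $\delta_1,\dots,\delta_{2n}$.

**Theorem 3.1.** *Let (1.1) be hyperbolic and let $AX_0+X_0^*A+B>0$. Then Algorithm 3.1 is well defined and $X_k$ converges to the primary solvent $S$. The trace errors $g_k=g(X_k)$ satisfy:*

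(i) *$g_{k+1}\le g_k/4$.*

(ii) *$2g_{k+1}/\gamma\le(2g_k/\gamma)^9$.*

(iii) *$g_{k+1}^2\le g_k\big(\tfrac12\ell(\Lambda)+2g_k^2/\Lambda\big)$ for every $0<\Lambda\le\infty$.*

(iv) *Let $m=\min\{2n,\,1+\#\{1\le j\le 2n:\ell_j<g_0\}\}$ and $0<\varepsilon<1$. Then $g_k\le\varepsilon g_0$ whenever*

$$k\ge m\big(2+6\log_2\log_2(2/\varepsilon)\big).$$

*In particular, the bound (1.2) holds for all such $A,B,C$ and $X_0$.*

**Proof.** By Lemma 2.3, both steps use a matrix $Z$ with $\|Z\|_2<1$, so all iterates lie in $\Omega$. Applying Lemma 3.1 twice gives (i) and (ii). Convergence to $S$ follows from (i) and (2.9). Assertion (iii) follows from Lemma 3.2, because $g(Y_k)\le g_k/2$ and $\|G(Y_k)\|_F\le\frac23g_k$.

To prove (iv), suppose that $g_k>\varepsilon g_0$. For $0\le i\le k$ put

$$x_i=\log_2g_i,\qquad r_i=\min_{1\le j\le2n}|x_i-\log_2\ell_j| .$$

We claim that

$$x_i-x_{i+1}\ge(1+r_i)/4\qquad(0\le i<k). \tag{3.4}$$

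For $r_i\le7$ this follows from (i). Let $r_i>7$. With $\ell_0=0$ and $\ell_{2n+1}=\infty$, choose $j$ such that $\ell_j<g_i<\ell_{j+1}$, and take $\Lambda=\ell_{j+1}-\ell_j$. This is the $(j+1)$st smallest of $\delta_1,\dots,\delta_{2n}$, or $\infty$ if $j=2n$. Therefore

$$\ell(\Lambda)\le\ell_j\le2^{-r_i}g_i,\qquad \Lambda\ge\ell_{j+1}/2\ge2^{r_i-1}g_i .$$

By (iii), $(g_{i+1}/g_i)^2\le2^{3-r_i}$. Thus $x_i-x_{i+1}\ge(r_i-3)/2\ge(1+r_i)/4$, and (3.4) is proved.

Let $L=x_0-x_k<\log_2(1/\varepsilon)$. Replace each $\log_2\ell_j$, $1\le j\le2n$, by the nearest point of $[x_k,x_0]$. At most $m$ distinct points result. No distance $r_i$ increases, so (3.4) holds for the new distances. Assign each $x_i$ to a nearest such point $y$, and consider the numbers $1+|x_i-y|$. They lie in $[1,1+L]$.

Among the $x_i\ge y$ assigned to $y$, (3.4) shows that each of these numbers is at most $3/4$ of the preceding one. Among the $x_i<y$ assigned to $y$, each is at least $5/4$ of the preceding one. Counting all the $x_i$ gives

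$$k+1\le m\big(2+\log_{4/3}(1+L)+\log_{5/4}(1+L)\big)\le m\big(2+6\log_2(1+L)\big).$$

Since $1+L<\log_2(2/\varepsilon)$, the index $k$ is below the bound in (iv). ∎

**Remark 3.1.** The searches cannot be dropped. For $x^2=\delta^2$ the full step is Halley's map

$$x\mapsto x\,\frac{x^2+3\delta^2}{3x^2+\delta^2}\ge\frac x3 .$$

Letting $\delta\to0$ shows that full steps alone have no uniform superlinear rate. The same is true if the searches are switched off below a fixed residual.

**Remark 3.2.** The algorithm also finds a separating point. By Lemma 2.2(ii), the number $\frac12(\lambda_{\min}(M)-\lambda_{\min}(N))$ is within $g/2$ of $\frac12(\lambda_n+\lambda_{n+1})$. It lies in the gap as soon as $g<\gamma$.

Because (1.2) is uniform, it can be applied arbitrarily close to critical damping. The normalization below can always be achieved by scaling $X$.

**Corollary 3.1.** *Let (1.1) be weakly hyperbolic, with $\|A^{-1/2}BA^{-1/2}\|_2\le1$ and $\|A^{-1/2}CA^{-1/2}\|_2\le1$. Let $0<\varepsilon\le1/2$ and $L=\log_2(2^{15}n/\varepsilon^2)$. Apply Algorithm 3.1 to the coefficients $A$, $B$, $C-\frac\varepsilon2A$, with $X_0=I$. If*

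$$k\ge\min\{L/2,\ 4n+12n\log_2(1+L)\},$$

*then the residual of the original equation satisfies $\|A^{-1/2}F(X_k)A^{-1/2}\|_2\le\varepsilon$.*

*Moreover, (1.1) has a solvent $S_0$ with eigenvalues $\lambda_1,\dots,\lambda_n$ such that, for these $k$, $\|X_k-S_0\|_F=O(\varepsilon^\theta)$ as $\varepsilon\to0$. Here $\theta>0$ and the implied constant depend on the equation.*

**Proof.** The perturbed equation is hyperbolic. Its eigenvalues satisfy $|\lambda|^2\le|\lambda|+5/4$, so $|\lambda|<2$ and $\Gamma<4$. Since $H(I)\ge A$, we have $\varphi(I)\le9n/4$ and $g_0\le5n$. Theorem 3.1 gives $g_k\le2^{-L}g_0\le2^{-12}\varepsilon^2$. By (2.8), the scaled residual of the perturbed equation is at most $\varepsilon/2$. The first assertion follows.

Let $S_\varepsilon$ be the perturbed primary solvent. The proof of Lemma 2.4 gives $0<H(S_\varepsilon)\le4A$. The identity

$$S_\varepsilon^*AS_\varepsilon=H(S_\varepsilon)S_\varepsilon+C-\tfrac\varepsilon2A$$

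then shows that $S_\varepsilon$ is bounded. As the unique solvent in $\Omega$, it is a semialgebraic function of $\varepsilon$. A bounded semialgebraic function of one variable has a Puiseux expansion at $0^+$ with nonnegative exponents. Hence $S_\varepsilon=S_0+O(\varepsilon^{\theta})$ for some $0<\theta\le1/2$. By continuity, $S_0$ is a solvent of (1.1) with the stated eigenvalues.

Finally, $Q(\lambda)-\frac\varepsilon2A<0$ for $|\lambda-\mu|\le c\varepsilon$, with some $c>0$. The perturbed gap is thus at least $2c\varepsilon$, and (2.9) gives $X_k-S_\varepsilon=O(\varepsilon^{1/2})$. ∎

If $\lambda_n=\lambda_{n+1}$, the two factors of $Q(\lambda)=(\lambda A+AS_0+B)(\lambda I-S_0)$ share an eigenvalue, so $F'(S_0)$ is singular. The corollary therefore covers singular solvents.

## 4. Examples

All statements in this section come from exact calculation.

**Example 4.1.** Consider the mass–spring equation of [11, Example 4.3], with $n=150$ and $X_0=10^5I$. Here $A=I$ and $C=\operatorname{tridiag}(-5,15,-5)$. The matrix $B$ is $\operatorname{tridiag}(-10,30,-10)$ with its first and last diagonal entries replaced by $20$.

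Write the quadratic forms of $-Q(-1)$ and $-Q(-9)$ as sums over adjacent pairs of indices, sharing each interior diagonal entry equally. The resulting $2\times2$ forms are positive definite, because $4\cdot7>5^2$ and $84\cdot87>85^2$. So $Q<0$ on $[-9,-1]$ by convexity, and $\gamma>8$.

With $\mu=-1$ we have $g_0\le n(10^5/2+1)$ and $\ell(\infty)\le\operatorname{tr}B\le4500$. Using Theorem 3.1(iii) twice, then (i) seven times, then (ii) twice, we obtain Table 4.1.

**Table 4.1.** Guaranteed upper bounds for Algorithm 3.1

| $k$ | 0 | 1 | 2 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|
| $g_k$ | $7.6\cdot10^6$ | $1.4\cdot10^5$ | $1.8\cdot10^4$ | $1.1$ | $3.6\cdot10^{-5}$ | $1.6\cdot10^{-45}$ |

The next example shows that Algorithm 2.1 has no such guarantee on the overdamped class.

**Example 4.2.** For $n\ge4$, $\omega>0$, $r\in[1/2,1]$ and $\eta>0$, let

$$Q(\lambda)=\omega^3(\lambda^2-4)I_{n-3}\ \oplus\ \omega(\lambda^2-r^2)\ \oplus\ P^T(\lambda^2I+\lambda B_0+C_0)P, \tag{4.1}$$

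$$B_0=\begin{pmatrix}2&0\\0&-2\end{pmatrix},\qquad C_0=-\begin{pmatrix}49/3&16\\16&49/3\end{pmatrix},\qquad P=\begin{pmatrix}8&0\\-5&\eta\end{pmatrix}.$$

The equation is hyperbolic, since $Q(0)<0$. For large $\omega$, the first two blocks dictate the first two step lengths. These steps lead the last block into the situation of Lemma 2.1.

**Theorem 4.1.** *Let $n\ge4$ and $\varepsilon_0>0$. There are $\rho_0>0$ and a nonempty open set $\mathcal U$ of real symmetric triples $(A,B,C)$, all overdamped, with the following property. For every triple in $\mathcal U$ and every $\rho\ge\rho_0$, Algorithm 2.1 with $X_0=\rho I$ is well defined and converges, but $\|F(X_k)\|_F\ge\varepsilon_0$ for all $k$.*

**Proof.** *The first step.* For real coefficients with $A$ nonsingular,

$$E_0=-(2\rho A+B)^{-1}Q(\rho)=-\tfrac\rho2I-\tfrac14A^{-1}B+O(1/\rho).$$

Put $s=(1-t/2)\rho\in[0,\rho]$ and $\Theta=\frac14BA^{-1}B-C$. Then

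$$X_0+tE_0=sI-\tfrac12A^{-1}B+O\Big(\frac{1+s}\rho\Big),\qquad F(X_0+tE_0)=s^2A-\Theta+O\Big(\frac{(1+s)^2}\rho\Big).$$

The minimizing values of $s$ thus stay bounded as $\rho\to\infty$. If $\langle A,\Theta\rangle>0$, then, locally uniformly in the coefficients,

$$X_1\to X_1^\infty=sI-\tfrac12A^{-1}B,\qquad s=\langle A,\Theta\rangle^{1/2}/\|A\|_F. \tag{4.2}$$

For (4.1) with $\eta$ fixed and $\omega\to\infty$, this gives $s=2+O(\omega^{-4})$, uniformly in $r$.

*The second step.* The matrices $X_1^\infty$ and $X_1^\infty+A^{-1}B$ have the positive eigenvalues $s$ and $s\pm1$. So the Newton correction at $X_1^\infty$ exists and is block diagonal. Along the search line, the first block of the residual is $O(1/\omega)$. The second block is $\omega\psi(t)$, where

$$\psi(t)=\Big(s-t\,\frac{s^2-r^2}{2s}\Big)^2-r^2 .$$

The only zero of $\psi$ in $[0,2]$ is $2s/(s+r)$, and it is simple.

The squared residual norm is $\omega^2\psi(t)^2$ plus a quartic polynomial with bounded coefficients. For large $\omega$, every minimizer is therefore within $O(1/\omega)$ of that zero, where the function is strictly convex. Hence the minimizer is unique and depends continuously on $r$. The vanishing of the derivative there gives $\omega\psi(t)=O(1/\omega)$. Call the resulting iterate $X_2^\infty$.

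Write the last block of a matrix on the search line as $P^{-1}\hat XP$. Its residual is $P^T\hat FP$, with $\hat F=\hat X^2+B_0\hat X+C_0$. For $s=2$,

$$\hat X=\begin{pmatrix}1&0\\0&3\end{pmatrix}+t\begin{pmatrix}10/3&8/3\\8&10/3\end{pmatrix},\qquad \det\hat X=3+\tfrac{40}3t-\tfrac{92}9t^2 .$$

The only positive zero of this determinant is $t=3/2$, where it changes sign. For every $s$, the two diagonal entries of the correction are equal. Thus adding $B_0$ interchanges the diagonal entries of $\hat X$, and $\hat X$ and $\hat X+B_0$ have the same eigenvalues.

As $\omega\to\infty$, the step length tends to $4/(2+r)$. This is $8/5$ for $r=1/2$ and $4/3$ for $r=1$. So for large $\omega$ there is a largest $r=r_\omega\in(1/2,1)$ for which $\det\hat X=0$ at $X_2^\infty$, and $r_\omega\to2/3$. Denote this iterate by $X_*$.

*The hypotheses of Lemma 2.1.* Both $X_*$ and $X_*+A^{-1}B$ have a simple zero eigenvalue, and their other eigenvalues are positive. Hence $F'(X_*)$ has a one-dimensional kernel. We may take

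$$K=0\oplus P^{-1}uv^TP,\qquad f(Z)=\tilde u^TP^{-T}Z_{33}P^{-1}\tilde v.$$

Here $Z_{33}$ is the last diagonal block of $Z$, and the nonzero vectors satisfy

$$(\hat X+B_0)u=0,\qquad v^T\hat X=0,\qquad \tilde u^T(\hat X+B_0)=0,\qquad \hat X\tilde v=0.$$

As $\omega\to\infty$, the first two blocks of $F(X_*)$ tend to zero, and

$$\hat X\to\begin{pmatrix}6&4\\12&8\end{pmatrix},\qquad \hat F\to\begin{pmatrix}239/3&48\\128&239/3\end{pmatrix}.$$

With suitable scaling, $u,v,\tilde u,\tilde v$ tend to $(1,-2)^T$, $(2,-1)^T$, $(3,-2)^T$, $(2,-3)^T$. Let $a=(8,-5)^T$. In the limit $(uv^T)^2=4uv^T$, and

$$\tilde u^T\hat F\tilde v=12,\quad \tilde u^T(uv^T)^2\tilde v=196,\quad a^T\hat Fa=\tfrac{151}3,\quad a^T(uv^T)^2a=1512 .$$

The last block of $AK^2$ is $P^T(uv^T)^2P$. Also $P^TZP\to\operatorname{diag}(a^TZa,0)$ as $\eta\to0$, for any fixed $Z$. Letting first $\omega\to\infty$ and then $\eta\to0$, we find

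$$f(F_*)\to12,\qquad \langle F_*,AK^2\rangle\to\tfrac{151}3\cdot1512>0,\qquad \kappa\to\frac{(151/3)\cdot196}{1512\cdot12}=\frac{1057}{1944}\in(0,1).$$

So Lemma 2.1 applies for a small $\eta$ and then a large $\omega$. Fix these values.

*The open set.* Take $r$ slightly larger than $r_\omega$. Then $X_2^\infty$ is close to $X_*$. The common small eigenvalue of $\hat X$ and $\hat X+B_0$ is now nonzero, so $F'(X_2^\infty)$ is nonsingular. By (4.2) and the uniqueness of the second step length, the true iterate $X_2$ has the same two properties for all nearby coefficients and all large $\rho$. By Lemma 2.1 the iteration converges. Since the residual norms do not increase, all of them are at least $\|F_*\|_F/2$.

Replacing $Q(\lambda)$ by $Q(\lambda+\sigma)$ translates the whole iteration by $-\sigma I$, and for large $\sigma$ it makes $B$ and $C$ positive definite. Multiplying the equation by a large constant leaves the iterates unchanged and raises all residual norms above $\varepsilon_0$. The conditions $A,B,C>0$ and $Q(\mu)<0$ are open, which completes the proof. ∎

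**Remark 4.1.** Algorithms 3.2 and 3.3 of [11] coincide with Algorithm 2.1 as long as the residual norm is at least their threshold $\varepsilon_0$. Theorem 4.1 therefore applies to both, whatever the threshold.

## 5. Conclusions

Exact line searches on the residual norm do not make Newton's method globally convergent, even for real overdamped equations and large scalar starting matrices. For hyperbolic equations, a corrected Newton equation with alternating exact searches on a trace converges to the primary solvent from the whole convex set $\Omega$. The trace error decreases doubly exponentially at a rate that depends only on $n$, however close the equation is to critical damping.

These results count iterations in exact arithmetic. Besides products and linear solves, each step uses a Cholesky factorization and a Sylvester equation with Hermitian coefficients, and a search step adds one singular value decomposition, all of order $n$. We have not analyzed rounding errors or compared running times with direct methods. Whether the factor $n$ in (1.2) can be reduced remains open.
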